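\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Nearly Tight Query Bounds on Deterministic Gradient Truncation for the Smallest Enclosing Ball Problem of Large Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact Newton-CG algorithm of Liu, Diao, Ye and Liu for the smallest enclosing ball (SEB) of $m$ balls in $\R^n$ evaluates all $m$ distances, but retains only some of the balls in each gradient and Hessian-vector product. In this paper, we determine how far this idea can be taken, in a query model that counts such products. Let $\epsilon$ be a small relative accuracy, let $m\geq\epsilon^{-4}$ and $n\geq6m$, and allow $n/2$ free evaluations of all the distances. We prove that every deterministic algorithm retaining $s$ balls per product on average needs $\Omega(\min\{\epsilon^{-1},(m/s)^{2/3}\epsilon^{-1/3}\})$ products in the worst case. We give a deterministic algorithm that attains this bound up to a factor $O(\ln^4m)$ for every $s$. We also show that a deterministic algorithm making $o(1/\epsilon)$ products must, in the worst case, retain more than $\epsilon^2m$ balls in $\Omega(\epsilon^{-1/3})$ of them. Both lower bounds are specific to deterministic algorithms: with random sampling, $O(\epsilon^{-1/3}\ln^{4/3}m)$ products of $O(\epsilon^{-1}\ln m)$ balls each are enough with high probability.
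\end{abstract}

\section{Introduction}\label{intro}
Given $m$ balls in $\R^n$ with centers $c_i$ and radii $r_i\geq0$, the smallest enclosing ball (SEB) problem is
\begin{equation}\label{seb}
\min_{x\in\R^n}f(x),\qquad f(x)=\max_{1\leq i\leq m}\{\|x-c_i\|+r_i\}.
\end{equation}
We denote its solution by $x^*$ and its optimal value by $f^*$. A point $x$ is an \emph{$\epsilon$-solution} if $f(x)\leq(1+\epsilon)f^*$.

Methods for large $m$ and $n$ differ in how many balls enter each search direction. The core-set method of B\u{a}doiu and Clarkson \cite{BC} takes in one new ball per iteration and needs $O(1/\epsilon)$ iterations. Methods based on log-exponential smoothing \cite{ZTS} combine all $m$ balls in every gradient. Liu, Diao, Ye and Liu \cite{LDYL} proposed an intermediate method; see also \cite{XY}. It evaluates all the distances, discards the balls of small weight, and forms gradients and Hessian-vector products from the remaining $s$ balls. They proved global convergence and reported large savings, since each product becomes cheaper by the factor $m/s$. Their analysis does not say whether more products are then needed, or whether a better selection rule could retain fewer balls.

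The closest earlier results concern linear separation with margin $\gamma$, which corresponds to \eqref{seb} for unit vectors with $\epsilon\approx\gamma^2$. Kornowski and Shamir \cite{KS} proved that a deterministic algorithm needs $\Omega(\gamma^{-2})$ queries if it multiplies the data matrix from one side and reads single rows, and $\tilde\Omega(\gamma^{-2/3})$ queries if it multiplies from both sides. Karmarkar, O'Carroll and Sidford \cite{KOS} matched the second bound up to logarithmic factors. These results are the counterparts of the cases $s=1$ and $s=m$. For the values in between they leave a polynomial gap, from $\max\{\epsilon^{-1/3},1/(s\epsilon)\}$ to $\min\{\epsilon^{-1},(m/s)\epsilon^{-1/3}\}$. Randomized methods that sample rows, alone or together with full products, are developed in \cite{CHW,CJST,CJJS}, and lower bounds for randomized methods with full products are given in \cite{WF}.

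Our aim is to close this gap for the SEB problem. We consider all deterministic algorithms that access the centers through distances and linear combinations, as the algorithm in \cite{LDYL} does. Suppose that $\epsilon$ is small, $m\geq\epsilon^{-4}$, $n\geq6m$, and the distances are evaluated at no more than $n/2$ points. We obtain three results.
\begin{enumerate}
\item[(i)] Up to a factor $O(\ln^4m)$, the optimal worst-case number of products retaining $s$ balls is
\begin{equation}\label{law}
\min\left\{\epsilon^{-1},\ (m/s)^{2/3}\epsilon^{-1/3}\right\}
\end{equation}
(Theorems \ref{lower} and \ref{upper}). The lower bound has no logarithmic loss and restricts only the average number of retained balls. For instance, at $s=\epsilon^{1/2}m$ the gap above runs from $\epsilon^{-1/3}$ to $\epsilon^{-5/6}$, and the answer is $\epsilon^{-2/3}$. For $s\geq\epsilon m$, the factor $m/s$ saved in each product shrinks to about $(m/s)^{1/3}$ over the whole run. For $s\leq\epsilon m$, nothing improves on the core-set method by more than a constant factor.
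\item[(ii)] Small products cannot replace large ones. Unless $\Omega(1/\epsilon)$ products are made, $\Omega(\epsilon^{-1/3})$ of them must retain more than $\epsilon^2m$ balls in the worst case (Theorem \ref{mixed}). Up to logarithmic factors, that many untruncated products would solve the problem by themselves.
\item[(iii)] Both limitations come from selecting the balls deterministically. If they are sampled, $O(\epsilon^{-1/3}\ln^{4/3}m)$ products of $O(\epsilon^{-1}\ln m)$ balls suffice with high probability (Theorem \ref{random}), whereas \eqref{law} is then of order $1/\epsilon$.
\end{enumerate}
The upper bounds count queries. We make no claim about arithmetic running time.

Our lower bounds use a resisting oracle \cite{NY} with the telescoping columns of \cite{KS}. As in the finite-sum bound of \cite{WS}, information is hidden in terms that the algorithm has not recently touched. Two further constructions are needed. The columns must change little when a query is sparse. The centers must also have exactly prescribed norms, because distances reveal the norms. Our algorithm minimizes over growing subspaces, as in totally corrective boosting \cite{WGV}. From \cite{KOS} we take the idea of charging slow steps to a weighted Frobenius norm while controlling the movement of the weights. The sparse gradients are a derandomized form of variance reduction \cite{JZ}, obtained by moment matching (compare \cite{COA}) and exponential potentials \cite{Sp}.

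Section \ref{review} recalls the truncation and defines the model. Section \ref{lowerbounds} proves the lower bounds. The algorithm is described in Section \ref{algorithm} and analyzed in Section \ref{analysis}, and Section \ref{conclusion} concludes.

\section{Review of Truncation and the Query Model}\label{review}
For $\mu>0$, put $\ell_i=\sqrt{\|x-c_i\|^2+\mu^2}$ and $u_i=(x-c_i)/\ell_i$. The algorithm in \cite{LDYL} computes weights proportional to $\exp((\ell_i+r_i)/\mu)$ and keeps the set $S$ of indices whose weights reach a threshold. With the renormalized weights $\tilde\lambda_i$, its gradient and Hessian-vector product are
\begin{equation}\label{truncated}
\tilde g=\sum_{i\in S}\tilde\lambda_iu_i,\qquad
\tilde Hd=\sum_{i\in S}\tilde\lambda_i\left[\frac d{\ell_i}+\Big(\frac1\mu-\frac1{\ell_i}\Big)(u_i^Td)u_i\right]-\frac{\tilde g^Td}{\mu}\tilde g.
\end{equation}
Its line search uses distances only.

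Accordingly, an \emph{algorithm} is given $m$, $n$, $\epsilon$ and the radii, and learns about the centers through two kinds of adaptive queries.
\begin{enumerate}
\item[(D)] A \emph{distance query} at $x\in\R^n$ returns $\|x-c_i\|$ for all $i$.
\item[(P)] A \emph{product} with $w\in\R^m$ returns $\sum_iw_ic_i$. Its \emph{size} is the number of nonzero entries of $w$.
\end{enumerate}
Memory is unlimited, and all other computation is exact and free. The distances from $x$ and $x+d$ determine every $u_i^Td$. Hence each vector in \eqref{truncated} costs one product of size at most $|S|$. The model thus contains the algorithm in \cite{LDYL} with any threshold and any smoothing schedule.

Throughout the paper, $0<\epsilon\leq1/2$, $m\geq\epsilon^{-4}$, and $[m]=\{1,\ldots,m\}$. We use the following fact twice: at a vertex of the intersection of a box with $d$ linear equations, all but at most $d$ coordinates are at their bounds. The next lemma is the standard core-set argument, written for balls.

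\begin{lemma}[cf.\ \cite{BC}]\label{coreset}
(i) For all $x$, we have $f(x)^2\geq(f^*)^2+\|x-x^*\|^2$.

(ii) An $\epsilon$-solution can be found deterministically with $O(1/\epsilon)$ distance queries and $O(1/\epsilon)$ products of size one.
\end{lemma}
\begin{proof}
Let $v=x-x^*$. By optimality, some $i$ has $\|x^*-c_i\|+r_i=f^*$ and $(x^*-c_i)^Tv\geq0$. Thus $f(x)\geq\sqrt{\|x^*-c_i\|^2+\|v\|^2}+r_i\geq\sqrt{(f^*)^2+\|v\|^2}$.

For (ii), let $x_t$ and $R_t$ be the center and radius of the SEB of the balls read so far, and next read a ball attaining $f(x_t)$. Put $E_t=(1+\epsilon)f^*-R_t\in[\epsilon f^*,2f^*]$. If $x_t$ is not an $\epsilon$-solution, then $\|x_{t+1}-x_t\|\geq E_{t+1}$. Part (i), applied to the balls read so far, gives $R_{t+1}^2\geq R_t^2+E_{t+1}^2$. Hence $E_t-E_{t+1}\geq E_{t+1}^2/(2f^*)$, and $1/E_{t+1}-1/E_t\geq1/(4f^*)$. This can happen at most $4/\epsilon$ times.
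\end{proof}

\section{Lower Bounds}\label{lowerbounds}
We call an instance \emph{spherical} if all radii are zero and all centers are unit vectors. In this section $n\geq6m$, and $\theta>0$ is a sufficiently small absolute constant. In the lemmas, $T$ is an integer with $1\leq T\leq\theta/\epsilon$, so that $T^3\leq\theta^3m$.

\subsection{Placing the centers on the unit sphere}
We shall build the matrix with rows $c_i^T$ a few columns at a time, keeping new columns orthogonal to earlier queries. A query may tie some rows to others, so the row norms cannot simply be corrected at the end. The first two lemmas deal with this difficulty. The first iterates the construction of a barycentric spanner \cite{AK}.

\begin{lemma}\label{blocks}
Let $U\subseteq\R^m$ be a subspace of dimension at most $d$, let $I\subseteq[m]$, and let $a$ be a positive integer. There are $a$ disjoint, possibly empty, \emph{blocks} in $I$, each of at most $d$ indices, with the following property. For each block and each $i\in I$ outside all the blocks, some vector orthogonal to $U$ equals $1$ at $i$, has entries in $[-1,1]$ on that block, and vanishes elsewhere.
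\end{lemma}
\begin{proof}
Consider the rows, indexed by $I$, of a matrix whose columns form a basis of $U$. Among them, choose a basis of their span with the largest volume. By Cramer's rule, every other row is a combination of the chosen ones with coefficients in $[-1,1]$. Remove the chosen rows and repeat.
\end{proof}

\begin{lemma}\label{reserve}
Let $\dim U\leq T$ and $I\subseteq[m]$. There are a set $Q\subseteq I$ with $|Q|\leq32T^2$ and numbers $\omega_i\in[0,1/2]$, $i\in Q$, with the following property. For every $J\subseteq I\setminus Q$ and every $d\in[1/4,1]^J$, there is a matrix $N$ with at most $|J|+|Q|$ columns, all orthogonal to $U$, whose $i$th row has squared norm $\omega_i$ for $i\in Q$, $d_i$ for $i\in J$, and $0$ otherwise.
\end{lemma}
\begin{proof}
Apply Lemma \ref{blocks} with $a=16T$ to $I$, and let $G$ be the union of the blocks. Obtain $F$ from $I\setminus G$ in the same way, and put $Q=G\cup F$. For each index in $F$, average the vectors of Lemma \ref{blocks} over the blocks of $G$, and let $E$ be the matrix with these $|F|$ columns. Its rows in $F$ form the identity. Its rows in $G$ have squared norm at most $16T^2/(16T)^2=1/16$, and its other rows vanish. Set $\omega_i=\|E_i\|^2/2$, where $E_i$ is the $i$th row.

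Given $J$ and $d$, let $P$ be the orthogonal projector onto the vectors supported on $F\cup J$ and orthogonal to $U$. For $j\in J$, averaging over the blocks of $F$ gives such a vector within squared distance $1/16$ of the $j$th unit vector. Therefore
$$P_{jj}\geq15/16,\qquad\sum_{i\neq j}P_{ji}^2=P_{jj}-P_{jj}^2\leq1/16.$$
As in \cite{SCPW}, we use this diagonal dominance to solve $\sum_{i\in J}P_{ji}^2\lambda_i=d_j$ for $j\in J$. The map $\lambda_j\mapsto(d_j-\sum_{i\in J\setminus\{j\}}P_{ji}^2\lambda_i)/P_{jj}^2$ sends $[0,2]^J$ into itself, so it has a fixed point $\lambda$. Let $Z$ consist of the columns $i\in J$ of $P$, multiplied by $\sqrt{\lambda_i}$, and let $Z_F$ be its rows in $F$. Since $Z_FZ_F^T\preceq2I_{|F|}$, we can define
$$N=\left[\,Z-\tfrac12EZ_F,\ \ E\left(\tfrac12I_{|F|}-\tfrac14Z_FZ_F^T\right)^{1/2}\right].$$
For $i\in Q$, the $i$th row of the first part is $\pm\frac12E_iZ_F$, so the $i$th row of $N$ has squared norm $\frac12\|E_i\|^2$. Outside $Q$, the rows of $N$ are those of $[Z,0]$, which have the required norms.
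\end{proof}

A \emph{budget} is a set of sequences $(w_1,\ldots,w_T)$ in $\R^m$ that is closed under replacing a final segment by zeros. Consider the following game. In round $t=1,\ldots,T$ we receive $w_t$ and a set $Q_t\subseteq[m]$ with $|Q_t|\leq32T^2$, and we reply with $\phi_t\in\R^m$. After the last round we choose $\phi_{T+1}$. A strategy is \emph{resisting} for a budget if the following hold whenever $(w_t)$ lies in the budget.
\begin{enumerate}
\item[(R1)] For all $t'<t$, $\phi_t$ is orthogonal to $w_{t'}$ and vanishes on $Q_{t'}$.
\item[(R2)] $\sum_{t=1}^{T+1}\phi_{t,i}^2\leq1/4$ for all $i$.
\item[(R3)] $\sum_{t=1}^{T+1}v_t\phi_t\geq2\sqrt\epsilon\,\one$ for some unit vector $v\in\R^{T+1}$.
\item[(R4)] Some probability vector $p$ with $\|p\|^2\leq8/m$ is orthogonal to $\phi_1,\ldots,\phi_T$.
\end{enumerate}

\begin{lemma}\label{reduction}
If a budget has a resisting strategy, then no deterministic algorithm finds an $\epsilon$-solution of every spherical instance while keeping to the budget and making at most $n/2$ distance queries.
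\end{lemma}
\begin{proof}
We stop the algorithm if it is about to exceed a limit, and pad its run with zero products to length $T$.

\emph{The columns.} On receiving $w_t$, apply Lemma \ref{reserve} to $\mathrm{span}(w_1,\ldots,w_t)$ and the indices outside $Q_1\cup\cdots\cup Q_{t-1}$. This gives $Q_t$ and $\omega_i$ for $i\in Q_t$. Obtain $\phi_t$ from the strategy, and put
$$d_i=1-\omega_i-\sum_{t'\leq t}\phi_{t',i}^2\in[1/4,1],\qquad i\in Q_t.$$
Let $N_t$ be the matrix provided for $J=Q_t$ by the application of Lemma \ref{reserve} in round $t-1$. For $t=1$, take the unit vectors indexed by $Q_1$, multiplied by $\sqrt{d_i}$. For $t=T+1$, let $Q_{T+1}$ contain all remaining indices, with $\omega_i=0$. The columns of $X_t=[\phi_t,N_t]$ are orthogonal to $w_1,\ldots,w_{t-1}$. By (R1) and the choice of $d_i$, every row of $[X_1,\ldots,X_{T+1}]$ has norm one. There are at most $T+1+2m<3m$ columns.

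\emph{The answers.} Choose $O_t$, with $n$ rows and as many columns as $X_t$, whose columns are orthonormal, orthogonal to those of $O_1,\ldots,O_{t-1}$, and orthogonal to all points queried before the $t$th product. Choose $O_{T+1}$ likewise, orthogonal to all queried points and to the output $\hat x$. This is possible because $n\geq6m$. Put $Y_t=\sum_{t'\leq t}X_{t'}O_{t'}^T$. Answer the $t$th product by $Y_t^Tw_t$. Answer a distance query $x$ made after $t$ products by $(\|x\|^2+1-2(Y_tx)_i)^{1/2}$. By the two orthogonality properties, all answers are correct for the spherical instance whose centers are the rows of $Y_{T+1}$.

\emph{The error.} By (R3), some unit vector $u$ has $c_i^Tu\geq2\sqrt\epsilon$ for all $i$. Evaluating $f$ at $2\sqrt\epsilon\,u$ gives $(f^*)^2\leq1-4\epsilon$. On the other hand, (R4) yields
$$f(\hat x)^2\geq\sum_ip_i\|\hat x-c_i\|^2=1+\|\hat x\|^2-2p^TY_T\hat x\geq1-\|Y_T^Tp\|^2=1-\sum_{t\leq T}\|N_t^Tp\|^2.$$
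For $t\leq T$, the nonzero rows of $N_t$ lie in $Q_{t-1}\cup Q_t$ and have norm at most one. The last sum is thus at most $128T^2\|p\|^2\leq1024T^2/m\leq\epsilon$. Since $(1+\epsilon)^2(1-4\epsilon)<1-\epsilon$, the output is not an $\epsilon$-solution.
\end{proof}

\subsection{Products of a given average size}
Put $M=\lfloor m/2\rfloor$.

\begin{lemma}\label{signs}
For every subspace $U\subseteq\R^M$ of dimension at most $3T$, there is $\zeta\in\{-1,1\}^M$ such that
$$K(Z)=\left\{y\in[-1,1]^M\ \middle|\ y\perp U,\ \ y_i=0\ (i\in Z),\ \ \zeta^Ty=M/8\right\}$$
is nonempty for every $Z\subseteq[M]$ with $|Z|\leq M/8$.
\end{lemma}
\begin{proof}
The sets $\{i\,|\,u_i>0\}$, $u\in U$, form a family of VC dimension at most $3T$. By the Sauer--Shelah lemma, there are at most $(M+1)^{3T}$ of them. For a uniformly random $\zeta$, the set $\{i\,|\,\zeta_i=1\}$ differs from a given set in fewer than $M/4$ places with probability at most $e^{-M/8}$, by Hoeffding's inequality. Since $(M+1)^{3T}e^{-M/8}<1$, there is a $\zeta$ such that each $u\in U$ has $|\zeta_i-u_i|\geq1$ for at least $M/4$ indices. By linear programming duality,
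$$\max\left\{\zeta^Ty\ \middle|\ \|y\|_\infty\leq1,\ y\perp U,\ y_i=0\ (i\in Z)\right\}=\min_{u\in U}\sum_{i\notin Z}|\zeta_i-u_i|\geq M/8.$$
Scaling down a maximizer gives a point of $K(Z)$.
\end{proof}

\begin{theorem}\label{lower}
Let $m\geq\epsilon^{-4}$, $n\geq6m$, $1\leq s\leq m$ and $T\geq1$. Suppose that a deterministic algorithm finds an $\epsilon$-solution of every spherical instance with at most $n/2$ distance queries and at most $T$ products, of total size at most $sT$. Then
$$T>\theta\min\left\{\epsilon^{-1},\ (m/s)^{2/3}\epsilon^{-1/3}\right\}.$$
\end{theorem}
\begin{proof}
Suppose not. By Lemma \ref{reduction}, it is enough to give a resisting strategy. Define $\bar w_t\in\R^M$ by $\bar w_{t,i}=w_{t,i}-w_{t,M+i}$.

We group the rounds into epochs. Round $1$ opens the first epoch. If the current epoch was opened in round $t_0$, then round $t>t_0$ opens a new one as soon as the total size of $w_{t_0+1},\ldots,w_t$ exceeds $M/32$. There are at most $k=1+96sT/m$ epochs.

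When epoch $l$ opens in round $t_0$, let $U_l$ be the span of $\bar w_1,\ldots,\bar w_{t_0}$, of the vectors $y_1,\ldots,y_{t_0-1}$ defined below, and of $\zeta_1,\ldots,\zeta_{l-1}$. Obtain $\zeta_l$ from Lemma \ref{signs}. In a round $t$ of this epoch, let $Z_t$ consist of all $i\in[M]$ satisfying one of the following:
\begin{enumerate}
\item[(a)] $\bar w_{t',i}\neq0$ for some $t_0<t'\leq t$;
\item[(b)] $i$ or $M+i$ lies in $Q_1\cup\cdots\cup Q_t$;
\item[(c)] $\sum_{t_0<t'<t}(y_{t',i}-y_{t'-1,i})^2\geq32$.
\end{enumerate}
Let $y_t$ be the point of least norm in $K(Z_t)$.

We check by induction that $y_t$ exists. Within an epoch the convex sets $K(Z_{t'})$ decrease, so
$$\|y_{t'}-y_{t'-1}\|^2\leq\|y_{t'}\|^2-\|y_{t'-1}\|^2,\qquad t_0<t'<t.$$
The right-hand sides sum to at most $M$. Hence (c) holds for at most $M/32$ indices, and $|Z_t|\leq M/32+32T^3+M/32\leq M/8$.

Put $\kappa=8\sqrt k$, $\psi_0=\one$ and $\psi_{T+1}=0$. For $1\leq t\leq T$, put $\psi_t=\kappa(y_t,-y_t)$, with a zero appended if $m$ is odd. Our reply is
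$$\phi_t=\nu(\psi_{t-1}-\psi_t),\qquad\nu=(168k\kappa^2)^{-1/2}.$$

\emph{Proof of (R1).} By construction, $\psi_t$ is orthogonal to $w_1,\ldots,w_t$ and vanishes on $Q_1,\ldots,Q_t$.

\emph{Proof of (R2).} Fix $i$ and an epoch. The sum in (c) is at most $36$ when it first reaches $32$. The coordinate then moves to zero, which adds at most $1$, and stays there for the rest of the epoch. Thus the rounds after the opening one contribute at most $37\kappa^2$ to $\sum_t(\psi_{t-1,i}-\psi_{t,i})^2$. The opening round contributes at most $4\kappa^2$, and $t=T+1$ at most $\kappa^2$. The total over all epochs is at most $42k\kappa^2$.

\emph{Proof of (R3).} We have $\sum_t\phi_t=\nu\one$, so it suffices that $(T+1)/\nu^2\leq1/(4\epsilon)$. This holds for small $\theta$, because
$$(T+1)/\nu^2=O(k^2T)=O\left(T+T^3s^2/m^2\right)=O(\theta/\epsilon).$$

\emph{Proof of (R4).} Let $z_l$ be the component of $\zeta_l$ orthogonal to $U_l$, and put $z=\sum_lz_l$. The spaces $U_l$ increase and $z_l\in U_{l+1}$. Hence the $z_l$ are mutually orthogonal, $\|z\|\leq\sqrt{kM}$, and $\|z\|_1\leq M\sqrt k$. Let round $t$ belong to epoch $l$. For $l'<l$ we have $z_{l'}\in U_l\perp y_t$, and for $l'>l$ we have $y_t\in U_{l'}\perp z_{l'}$. Therefore $z^Ty_t=\zeta_l^Ty_t=M/8$. Let $z^+$ and $z^-$ be the positive and negative parts of $z$, and set
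$$p=\frac{(z^+,z^-)}{M\sqrt k}+\left(1-\frac{\|z\|_1}{M\sqrt k}\right)\frac{\one}{m}.$$
This is a probability vector with $p^T\psi_t=1$ for $0\leq t\leq T$, so it is orthogonal to $\phi_1,\ldots,\phi_T$. Finally, $\|p\|\leq M^{-1/2}+m^{-1/2}\leq\sqrt{8/m}$.
\end{proof}

\subsection{Mixing large and small products}
A continuation method may retain all balls in a few products and very few balls in the others. For such methods we prove a stronger bound. It uses vectors $\psi$ that are bounded above by a constant and are very negative on a small set.

\begin{theorem}\label{mixed}
Let $m\geq\epsilon^{-4}$, $n\geq6m$ and $1\leq T\leq\theta/\epsilon$. Suppose that a deterministic algorithm finds an $\epsilon$-solution of every spherical instance with at most $n/2$ distance queries and at most $T$ products. Then, on some spherical instance, more than $\theta\epsilon^{-1/3}$ of its products have size greater than $\epsilon^2m$.
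\end{theorem}
\begin{proof}
Suppose not. We again give a resisting strategy. Call round $t$ \emph{heavy} if $t=1$ or $w_t$ has size greater than $\epsilon^2m$, and \emph{light} otherwise. At most $k=1+\lfloor\theta\epsilon^{-1/3}\rfloor$ rounds are heavy, and $k^3\leq8\theta/\epsilon$. Round $t$ \emph{freezes} the indices in $Q_t$ and, if it is light, those in the support of $w_t$. At most $K=T(\epsilon^2m+32T^2)\leq2\theta\epsilon m$ indices are ever frozen, and so
\begin{equation}\label{room}
k^3K\leq16\theta^2m.
\end{equation}
Put $B=4k$.

The $l$th heavy round opens epoch $l$. Let $U_l$ be the span of $\one$ and the heavy queries up to and including this round. Consider the indices that are not frozen by the end of this round and lie in none of the sets $F_{l'},Z_{l'}$ with $l'<l$. Apply Lemma \ref{blocks} to them with $U=U_l$ and $a=\lceil6BK\rceil$. Let $F_l$ be the union of the blocks and $L_l$ the set of the remaining indices. Choose a vertex $\xi$ of
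$$\Big\{\xi\in[0,B]^{L_l}\ \Big|\ \sum_{i\in L_l}(\xi_i-1)u_i=0\ \text{ for all }u\in U_l\Big\},$$
and let $Z_l$ be its support. Put $\psi_l=2(\one-\xi)$ on $L_l$ and $\psi_l=0$ elsewhere. Since $\sum_i\xi_i=|L_l|$, we have $|Z_l|\leq m/B+k+1$.

A block is \emph{intact} if none of its indices was frozen in an earlier round. At least $5BK$ blocks of $F_l$ are always intact. For $i\in L_l$, let $\pi_i$ be the average of the vectors of Lemma \ref{blocks} over the currently intact blocks. It is orthogonal to $U_l$, equals $1$ at $i$, is at most $1/(5BK)$ in absolute value on the intact blocks, and vanishes elsewhere. When epoch $l$ ends, define
$$\psi_l'=\psi_l-\sum_i\psi_{l,i}\pi_i,$$
where the sum is over the indices of $L_l$ frozen in the light rounds of the epoch. Put $\psi_0'=\one$. Our replies are as follows.
\begin{itemize}
\item In the $l$th heavy round, $10\phi_t=(\psi'_{l-1}-\psi_l)/B$.
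\item In a light round of epoch $l$, $10\phi_t=2\sum_i\pi_i$, summed over the newly frozen indices of $L_l$.
\item At the end, $10\phi_{T+1}=\psi'_l/B$ for the last epoch $l$.
\end{itemize}

\emph{Proof of (R1).} Each reply is orthogonal to the earlier heavy queries and vanishes on the indices frozen in earlier rounds.

\emph{Proof of (R2).} An index $i$ lies in at most one of the sets $F_l,Z_l$. We have $|\psi_{l,i}|,|\psi'_{l,i}|\leq2$, except that the bound is $2B-2$ when $i\in Z_l$. The heavy rounds and the last reply therefore contribute at most $4(4B^2+4k+1)/B^2\leq18$ to $\sum_t(10\phi_{t,i})^2$. The light rounds contribute at most $4$.

\emph{Proof of (R3).} Let $v_t=1$ for light rounds and $v_t=B$ otherwise. Telescoping gives
$$10\sum_tv_t\phi_t=\one+\sum_l(\psi_l'-\psi_l)+\sum_{t\text{ light}}10\phi_t.$$
At an index of $L_l$ frozen in a light round of epoch $l$, the last two sums add $2-\psi_{l,i}\geq0$. At an index of $F_l$, they add at least $-K\cdot2B/(5BK)=-2/5$. Elsewhere they vanish. Hence $\sum_tv_t\phi_t\geq\one/20$. Since $\|v\|^2\leq(k+1)B^2+T=O(\theta/\epsilon)$, normalizing $v$ gives (R3).

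\emph{Proof of (R4).} The sets $F_l$ contain $O(k^3K)$ indices in total, and the sets $Z_l$ at most $m/4+k(k+1)$. By \eqref{room}, at least $m/2$ indices are never frozen and lie in none of these sets. Call them \emph{free}. In particular $|L_l|\geq m/2$. So at least $m/(2B)-(k+1)-K\geq m/(4B)$ indices of $Z_l$ have $\xi_i=B$ and are never frozen. Spread the mass
$$\alpha_l=(R_l-1/2)/B\in[0,1/(2B)],\qquad\text{where }R_l=1-\sum_{l'<l}\alpha_{l'},$$
uniformly over them, and spread the remaining mass uniformly over the free indices. The resulting probability vector has $p_i\leq2/m$ and
$$p^T\psi_l=2R_l-2B\alpha_l=1=p^T\psi'_0.$$
It vanishes on the frozen indices and on every $F_l$. Thus $p^T\psi_l'=p^T\psi_l$, and $p$ is orthogonal to $\phi_1,\ldots,\phi_T$.
\end{proof}

\section{A Truncated Subspace Algorithm}\label{algorithm}
We now construct an algorithm matching Theorem \ref{lower}. It applies to arbitrary radii and to every dimension $n$. In view of Lemma \ref{coreset}, we may assume $s\geq\epsilon m$. From here on, $B=m/s\in[1,1/\epsilon]$.

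\subsection{Reduction to stages}\label{stages}
Let $r_1$ be the largest radius. Read $c_1$ and move the origin there. Then $f(0)\leq2f^*$, and we may assume $f(0)>0$. One distance query gives all $\|c_i\|$. After that, a distance query at $q$ gives all $c_i^Tq$.

We maintain the best point $\bar x$ found and a number $\Delta$ with $f(\bar x)-f^*\leq2\Delta$, starting from $\bar x=0$ and $\Delta=f(0)/4$. A \emph{stage} has a fixed number of steps. Its task is to find $x$ with $f(x)\leq f(\bar x)-\Delta/2$, provided that
\begin{equation}\label{gap}
f(\bar x)-f^*\geq\Delta.
\end{equation}
Whether or not \eqref{gap} holds, we may then replace $\Delta$ by $3\Delta/4$. Put $\delta=\Delta/f(0)$. We stop when $\delta\leq\epsilon/4$, at which point $\bar x$ is an $\epsilon$-solution.

Within a stage, let $\rho_i=f(\bar x)-\Delta/2-r_i$. If $\rho_1<\Delta/2$, then \eqref{gap} is false and we skip the stage. Otherwise define
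$$h_i(x)=\frac{\|x-c_i\|^2-\rho_i^2}{2\rho_i}=\frac{\|x\|^2}{2\rho_i}-a_i^Tx+b_i,\qquad a_i=c_i/\rho_i,$$
where the $b_i$ are known. The task is to find $x$ with $\max_ih_i(x)\leq0$. Let $A$ have rows $a_i^T$, so that $A^Tw$ is a product of the same size as $w$. We use the log-exponential function and its weights
$$\Phi(x)=\mu\ln\sum_ie^{h_i(x)/\mu},\qquad\lambda_i(x)=e^{(h_i(x)-\Phi(x))/\mu},\qquad\mu=\frac{\Delta}{8\ln m}.$$

\subsection{Selecting the retained balls}
The algorithm keeps a subspace $V$, spanned by $\bar x$ and the vectors $A^Tw$ obtained so far. One distance query per new vector makes every $h_i$ known on $V$. Hence $\Phi$ can be minimized over $V$ without further queries.

Let $p$ be the weights at the minimizer, and let $\tilde p\geq0$ be a reference vector with $A^T\tilde p\in V$. We approximate $p-\tilde p$ by the entrywise product $\xi\circ(p-\tilde p)$, where $\xi$ is sparse. Let $y_i$ be the sum of $\xi_i-1$ over the earlier steps with the current reference vector. We take for $\xi$ a vertex of the set of all $\xi\in[0,B]^m$ that satisfy $\sum_i(\xi_i-1)\chi_i=0$ for each of
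\begin{align}
\chi_i&=p_i-\tilde p_i,\quad(p_i-\tilde p_i)/\rho_i,\quad(p_i-\tilde p_i)b_i,\quad(p_i-\tilde p_i)a_i^Tq\ \ (q\in V),\label{moments}\\
\chi_i&=1,\quad(\sqrt{p_i}-\sqrt{\tilde p_i})^2,\quad e^{y_i/(8B)},\quad e^{-y_i/(8B)}.\label{balance}
\end{align}
All these numbers are known, and $\xi=\one$ is feasible. A vertex has at most
\begin{equation}\label{support}
s+\dim V+7
\end{equation}
nonzero entries. The stage is specified in Algorithm \ref{alg}, where $C$ is a large absolute constant.

\begin{algorithm}\caption{One stage}\label{alg}
\begin{algorithmic}[1]
\STATE Set $L=\lceil64B\ln m\rceil$, $k=\lceil C\ln m\,(1+(B\delta)^{-1/3}\ln^{4/3}m)\rceil$, $V=\mathrm{span}(\bar x)$ and $\tilde p_1=0$.
\FOR{epochs $l=1,\ldots,k$}
\STATE Compute $A^T\tilde p_l$ by $\lceil B\rceil$ products, add it to $V$, and set $y=0$.
\FOR{steps $t=(l-1)L+1,\ldots,lL$}
\STATE Set $V_t=V$, $x_t=\arg\min_{x\in V_t}\Phi(x)$ and $p_t=\lambda(x_t)$. If $\max_ih_i(x_t)\leq0$, return $x_t$.
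\STATE Choose $\xi_t$ by \eqref{moments} and \eqref{balance} with $p=p_t$ and $\tilde p=\tilde p_l$. Add $\xi_t-\one$ to $y$.
\STATE Compute $A^T(\xi_t\circ(p_t-\tilde p_l))$ and add it to $V$.
\ENDFOR
\STATE Let $\tilde p_{l+1}$ be the entrywise minimum of the vectors $p_t$ of this epoch.
\ENDFOR
\STATE Return $\bar x$.
\end{algorithmic}
\end{algorithm}

The estimate $\hat p_t=\tilde p_l+\xi_t\circ(p_t-\tilde p_l)$ of $p_t$ may have negative entries. The next lemma controls them on average.

\begin{lemma}\label{average}
In every completed epoch $l$, we have $\frac1L\sum_t\hat p_t\geq\frac34\tilde p_{l+1}-\frac14\tilde p_l$.
\end{lemma}
\begin{proof}
For $\xi_i\in[0,B]$ we have $(\xi_i-1)^2\leq(B-2)(\xi_i-1)+B$. Also, $e^u\leq1+u+u^2$ for $|u|\leq1$. By \eqref{balance}, one step thus multiplies each of the sums $\sum_ie^{\pm y_i/(8B)}$ by at most $1+1/(64B)$. At the end of the epoch, $|y_i|\leq8B\ln m+L/8\leq L/4$. Since $\hat p_{t,i}\geq(1-\xi_{t,i})\tilde p_{l,i}+\xi_{t,i}\tilde p_{l+1,i}$, summing over $t$ proves the claim.
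\end{proof}

\section{Complexity Analysis}\label{analysis}
We analyze a stage in which \eqref{gap} holds. Then $\rho_i\geq\rho_1\geq\Delta/2$, $\|\bar x-c_i\|\leq\rho_i+\Delta/2$ and $\|x^*-c_i\|\leq\rho_i-\Delta/2$. In particular, $\|c_i\|=\|c_i-c_1\|\leq2\rho_i$, $h_i(\bar x)\leq3\Delta/4$ and $-\rho_i/2\leq h_i(x^*)\leq-\Delta/4$. Put $\sigma_i=-\Delta/4-h_i(x^*)$. Together with Lemma \ref{coreset}(i), these inequalities give
\begin{equation}\label{facts}
\|a_i\|\leq2,\qquad\Phi(\bar x)\leq\Delta,\qquad0\leq\sigma_i\leq\frac{\Delta}{2\delta},\qquad\|x^*-\bar x\|^2\leq\frac{4\Delta^2}{\delta}.
\end{equation}

The next lemma does not depend on how the subspaces are generated. Its first part is the Rademacher--Menshov maximal inequality, applied to the square roots of the weights.

\begin{lemma}\label{subspace}
Let $\bar x\in V_1\subseteq\cdots\subseteq V_N$ be subspaces, let $x_t$ minimize $\Phi$ over $V_t$, and let $p_t=\lambda(x_t)$. Suppose that $\max_ih_i(x_t)>0$ for all $t$. Put $F_t=\Phi(x_t)/\mu\in(0,8\ln m]$ and $\Lambda=1+\log_2N$.
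\begin{enumerate}
\item[(i)] For $t'\leq t''$, we have $\|\sqrt{p_{t''}}-\sqrt{p_{t'}}\|^2\leq F_{t'}-F_{t''}$ and
$$\sum_i\max_{t'\leq t\leq t''}(\sqrt{p_{t,i}}-\sqrt{p_{t',i}})^2\leq\Lambda^2(F_{t'}-F_{t''}).$$
\item[(ii)] Let $\bar p_i=\max_tp_{t,i}$ and $\beta(q)=\sum_i\bar p_i(a_i^Tq)^2$. The sum of $\beta(q)$ over any orthonormal family is at most $64\Lambda^2\ln m$.
\item[(iii)] Let $p\in\R^m$ satisfy $\sum_i(p_i-p_{t,i})\chi_i=0$ for $\chi_i=1$, $1/\rho_i$, $b_i$ and $a_i^Tq$ $(q\in V_t)$. Then the component $g$ of $A^Tp$ orthogonal to $V_t$ satisfies
$$g^T(x^*-\bar x)\geq\Delta/8+p^T\sigma.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H_t=\sum_ip_{t,i}h_i$. This function is convex, and its gradient at $x_t$ is $\nabla\Phi(x_t)\perp V_t$. So $x_t$ minimizes $H_t$ over $V_t$. By the definition of $\lambda$, for every $x$,
\begin{equation}\label{gibbs}
\Phi(x)=H_t(x)-\mu\sum_ip_{t,i}\ln\lambda_i(x).
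\end{equation}
For $t'\leq t$ we have $x_{t'}\in V_t$. Hence, using $\ln u\geq2(1-u^{-1/2})$,
$$F_{t'}-F_t\geq\sum_ip_{t,i}\ln\frac{p_{t,i}}{p_{t',i}}\geq\|\sqrt{p_t}-\sqrt{p_{t'}}\|^2.$$
For the maximal inequality, use the binary expansion of $t-t'$ to split $[t',t]$ into at most $\Lambda$ intervals of the form $[t'+j2^r,t'+(j+1)2^r]$. By the Cauchy--Schwarz inequality, $(\sqrt{p_{t,i}}-\sqrt{p_{t',i}})^2$ is at most $\Lambda$ times the sum of the squared increments over all intervals of this form in $[t',t'']$. This bound does not depend on $t$. After summing over $i$, each of the at most $\Lambda$ values of $r$ contributes at most $F_{t'}-F_{t''}$ to that sum. This proves (i).

By (i), $\sum_i\bar p_i\leq(1+\Lambda\sqrt{8\ln m})^2\leq16\Lambda^2\ln m$. Bessel's inequality and $\|a_i\|\leq2$ give (ii).

In (iii), the function $H=\sum_ip_ih_i$ has the same Hessian as $H_t$ and agrees with it on $V_t$. So $H$ is convex and $\nabla H(x_t)\perp V_t$, which means $\nabla H(x_t)=-g$. By \eqref{gibbs}, $H(x_t)\geq\Phi(x_t)-\mu\ln m\geq-\Delta/8$. Since $g$ is orthogonal to $x_t$ and $\bar x$,
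$$-\Delta/4-p^T\sigma=H(x^*)\geq-\Delta/8-g^T(x^*-\bar x),$$
which is the assertion.
\end{proof}

\begin{lemma}\label{count}
Let $g_1,\ldots,g_K$ be mutually orthogonal, with $g_j^T(x^*-\bar x)\geq\Delta/16$ and $\|g_j\|^2\leq\alpha_j\beta_j$, where $\alpha_j,\beta_j\geq0$. Then
$$K^3\leq\frac{1024}{\delta}\Big(\sum_j\alpha_j\Big)\Big(\sum_j\beta_j\Big).$$
\end{lemma}
\begin{proof}
Bessel's inequality and \eqref{facts} give $\sum_j1/(\alpha_j\beta_j)\leq1024/\delta$. Apply H\"older's inequality to $K=\sum_j(\alpha_j\beta_j)^{-1/3}\alpha_j^{1/3}\beta_j^{1/3}$.
\end{proof}

We can now show that Theorem \ref{lower} is nearly tight.

\begin{theorem}\label{upper}
Let $m\geq\epsilon^{-4}$, and let $s\in[m]$. For arbitrary balls in any dimension, a deterministic algorithm finds an $\epsilon$-solution with
$$O\left(\min\left\{\epsilon^{-1},\ (m/s)^{2/3}\epsilon^{-1/3}\ln^4m\right\}\right)$$
distance queries and products of size at most $s$.
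\end{theorem}
\begin{proof}
By Lemma \ref{coreset}, we need only prove the second bound for $s\geq\epsilon m$. Suppose that \eqref{gap} holds and that Algorithm \ref{alg} completes all $N=kL$ steps without success. Let $g_t$ be the component of $A^T\hat p_t$ orthogonal to $V_t$. Since $A^T\hat p_t$ lies in every later subspace, the $g_t$ are mutually orthogonal. Let $\bar g_l$ be their average over epoch $l$.

We first bound the inner products from below. By \eqref{moments}, Lemma \ref{subspace}(iii) applies to $\hat p_t$. With $\tau_l=\tilde p_l^T\sigma\in[0,\Delta/(2\delta)]$, Lemma \ref{average} gives
$$\bar g_l^T(x^*-\bar x)\geq\Delta/8+\tfrac34\tau_{l+1}-\tfrac14\tau_l.$$
Call an epoch $l\geq2$ \emph{good} if the left-hand side is at least $\Delta/16$. Otherwise $\tau_l>3\tau_{l+1}+\Delta/4$. A run of $j$ consecutive epochs of the latter kind forces $3^{j-1}<2/\delta<8/\epsilon$. If $K$ is the number of good epochs, then
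\begin{equation}\label{good}
k=O((K+1)\ln m).
\end{equation}

Next we bound the norms. Let step $t$ belong to epoch $l\geq2$. Put $d_t=\sqrt{p_t}-\sqrt{\tilde p_l}$ and $q_t=g_t/\|g_t\|$, with $q_t=0$ if $g_t=0$. Since $A^T\tilde p_l\in V_t$,
$$\|g_t\|=\sum_i\xi_{t,i}(p_{t,i}-\tilde p_{l,i})a_i^Tq_t\leq2\sum_i\xi_{t,i}|d_{t,i}|\sqrt{\bar p_i}\,|a_i^Tq_t|.$$
By \eqref{balance}, $\sum_i\xi_{t,i}^2d_{t,i}^2\leq B\sum_i\xi_{t,i}d_{t,i}^2=B\|d_t\|^2$. Hence $\|g_t\|^2\leq4B\|d_t\|^2\beta(q_t)$.

Let $D_l$ be the decrease of $F_t$ from the first step of epoch $l-1$ to the last step of epoch $l$, so that $\sum_lD_l\leq16\ln m$. Each entry of $\tilde p_l$ equals the corresponding entry of some $p_{t'}$ of epoch $l-1$. Lemma \ref{subspace}(i) therefore gives $\|d_t\|^2\leq4\Lambda^2D_l$. By orthogonality,
$$\|\bar g_l\|^2=\frac1{L^2}\sum_{t\text{ in epoch }l}\|g_t\|^2\leq\frac{16B\Lambda^2D_l}{L^2}\sum_{t\text{ in epoch }l}\beta(q_t).$$
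We apply Lemma \ref{count} to the good epochs and use Lemma \ref{subspace}(ii):
$$K^3\leq\frac{1024}{\delta}\cdot\frac{256B\Lambda^2\ln m}{L^2}\cdot64\Lambda^2\ln m\leq\frac{4096\Lambda^4}{B\delta}.$$
Since $\Lambda=O(\ln m+\ln C)$, this bound and \eqref{good} contradict the choice of $k$ when $C$ is large. Thus every stage performs its task.

It remains to count queries. A stage computes
$$O(kL)=O\left(B\ln^2m+B^{2/3}\delta^{-1/3}\ln^{10/3}m\right)$$
products. There are $O(\ln m)$ stages, $\delta$ decreases geometrically, and $B\leq B^{2/3}\epsilon^{-1/3}$. The total is therefore $O(B^{2/3}\epsilon^{-1/3}\ln^4m)$, and the same bound holds for distance queries. In particular, $\dim V=O(m^{1/4}\ln^4m)$, while $s\geq\epsilon m\geq m^{3/4}$. So \eqref{support} is $O(s)$, and each product is a sum of $O(1)$ products of size at most $s$.
\end{proof}

The same lemmas show that the lower bounds do not extend to randomized algorithms. Sampling from the log-exponential weights is used, for instance, in \cite{CJJS}.

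\begin{theorem}\label{random}
Let $m\geq\epsilon^{-4}$. For arbitrary balls in any dimension, a randomized algorithm finds an $\epsilon$-solution with probability at least $1-1/m$, using $O(\epsilon^{-1/3}\ln^{4/3}m)$ distance queries and products of size $O(\epsilon^{-1}\ln m)$.
\end{theorem}
\begin{proof}
Use the stages of Section \ref{stages}, without epochs. In step $t$, compute $x_t$ and $p_t$ and test for success as before. Let $\hat p_t$ be the empirical distribution of $s=\lceil C\epsilon^{-1}\ln m\rceil$ independent samples from $p_t$, and add $A^T\hat p_t$ to $V$.

Assume \eqref{gap}. Given the past, the error $\|A^T(\hat p_t-p_t)\|$ has mean at most $2/\sqrt s$. By McDiarmid's inequality, it exceeds its mean by $u$ with probability at most $e^{-su^2/8}$. So, for large $C$, with probability at least $1-1/m$ it is at most $\eta=\sqrt\delta/128$ in all steps of all stages that satisfy \eqref{gap}. We work on this event.

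Suppose that $N$ steps of such a stage are unsuccessful, and define $g_t$ and $q_t$ as above. Lemma \ref{subspace}(iii) for $p=p_t$ and \eqref{facts} give
$$g_t^T(x^*-\bar x)\geq\Delta/8-\eta\|x^*-\bar x\|\geq\Delta/16,$$
and consequently $\|g_t\|\geq4\eta$. For $t\geq2$ we have $A^T\hat p_{t-1}\in V_t$, so
$$\|g_t\|=q_t^TA^T(\hat p_t-\hat p_{t-1})\leq q_t^TA^T(p_t-p_{t-1})+\|g_t\|/2.$$
The Cauchy--Schwarz inequality and Lemma \ref{subspace}(i) now yield $\|g_t\|^2\leq16(F_{t-1}-F_t)\beta(q_t)$. By Lemma \ref{count}, $(N-1)^3=O(\delta^{-1}\Lambda^2\ln^2m)$. Hence $O(\delta^{-1/3}\ln^{4/3}m)$ steps suffice for a stage. Summing over the stages completes the proof.
\end{proof}

\section{Conclusions}\label{conclusion}
We have determined, up to logarithmic factors, the worst-case number of truncated products needed by a deterministic SEB algorithm when $m\geq\epsilon^{-4}$, $n\geq6m$ and at most $n/2$ distance queries are made. Retaining a fraction $s/m$ of the balls multiplies this number by $(m/s)^{2/3}$, until it reaches the $1/\epsilon$ of the core-set method. No choice of threshold, smoothing function or inner solver within the model avoids this loss, while random sampling does. These worst-case results are consistent with the savings observed in \cite{LDYL} on pseudo-random data. We leave open the removal of the logarithmic factors, the case where $n$ is much smaller than $m$, and an implementation of Algorithm \ref{alg} with low arithmetic cost.

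\begin{thebibliography}{99}
\bibitem{AK} B. Awerbuch and R. Kleinberg, Adaptive routing with end-to-end feedback: distributed learning and geometric approaches, STOC, 2004.
\bibitem{BC} M. B\u{a}doiu and K. L. Clarkson, Smaller core-sets for balls, SODA, 2003.
\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions, arXiv:2311.10886.
\bibitem{CJST} Y. Carmon, Y. Jin, A. Sidford and K. Tian, Variance reduction for matrix games, NeurIPS, 2019.
\bibitem{CHW} K. L. Clarkson, E. Hazan and D. P. Woodruff, Sublinear optimization for machine learning, J. ACM 59 (2012).
\bibitem{COA} F. Cosentino, H. Oberhauser and A. Abate, Carath\'eodory sampling for stochastic gradient descent, arXiv:2006.01819.
\bibitem{JZ} R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, NIPS, 2013.
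\bibitem{KOS} I. Karmarkar, L. O'Carroll and A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347.
\bibitem{KS} G. Kornowski and O. Shamir, The oracle complexity of simplex-based matrix games, arXiv:2412.06990.
\bibitem{LDYL} Y.-F. Liu, R. Diao, F. Ye and H. Liu, An efficient inexact Newton-CG algorithm for the smallest enclosing ball problem of large dimensions, arXiv:1509.06584.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{SCPW} J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky, Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting, SIAM J. Matrix Anal. Appl. 33 (2012).
\bibitem{Sp} J. Spencer, Balancing games, J. Combin. Theory Ser. B 23 (1977).
\bibitem{WGV} M. K. Warmuth, K. A. Glocer and S. V. N. Vishwanathan, Entropy regularized LPBoost, ALT, 2008.
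\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, NIPS, 2016.
\bibitem{WF} W. Wu and C. Fang, Randomized matvec lower bounds for simplex-based matrix games, arXiv:2610.02095.
\bibitem{XY} Y. Xiao and B. Yu, A truncated aggregate smoothing Newton method for minimax problems, Appl. Math. Comput. 216 (2010).
\bibitem{ZTS} G. Zhou, K.-C. Toh and J. Sun, Efficient algorithms for the smallest enclosing ball problem, Comput. Optim. Appl. 30 (2005), 147--160.
\end{thebibliography}
\end{document}
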